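# Minimal order of moments in the generic multiple-line fitting model

Claude

*Autonomous unpublished manuscript*

**Abstract.** True points lie on $m\ge2$ hyperplanes in $\mathbb R^d$, $d\ge2$, and have an unknown distribution there. They are observed without labels, with isotropic Gaussian errors of unknown variance $\sigma^2$. Adjusted least squares recovers the hyperplanes from moments up to order $2m$. We prove that, for generic hyperplanes and a generic distribution, the least sufficient order is exactly
$$k_*=m+\min\Big\{r:\ \tbinom{r+d}{d}\ge md+2\Big\}.$$
For lines in the plane this is $m+2\sqrt m+O(1)$.

For generic compactly supported distributions, an equivariant estimator has error $O_P(\sigma^{k_*}/\sqrt n)$ when $\sigma\to\infty$ and this ratio tends to zero. If the support is also Zariski dense in the hyperplanes, the estimator is locally asymptotically minimax among all estimators. On an open set of models, $n=O(\sigma^{2k_*})$ observations are not enough.

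Generic identifiability is also proved for an unknown error covariance matrix when $m\ge5$, and for sufficiently many affine subspaces of lower positive dimension under isotropic errors.

## 1 Introduction

### 1.1 Multiple-line fitting model

Let $V=V_1\cup\dots\cup V_m$ be a union of $m\ge2$ distinct affine subspaces (*flats*) of dimension $s\ge1$ in $\mathbb R^d$. The true points $\zeta_i$ are i.i.d. with a distribution $G$ concentrated on $V$. We observe
$$z_i=\zeta_i+\varepsilon_i,\qquad \varepsilon_i\sim N(0,\sigma^2I),\qquad i=1,\dots,n,$$
where the errors are i.i.d. and independent of the true points. The parameter of interest $\theta$ consists of the flats and $\sigma^2$. The distribution $G$ is an infinite-dimensional nuisance parameter.

Unless stated otherwise, the flats are hyperplanes $V_j=\{L_j=0\}$. We put $a_j=\nabla L_j$ and $P=L_1\cdots L_m$. For $m=d=2$ this is the structural two-line model of Shklyar [14].

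### 1.2 Adjusted least squares and the order of moments

If the expectation exists, then for a polynomial $Q$
$$\mathsf E\,\big(e^{-\sigma^2\Delta/2}(PQ)\big)(z_i)=\int PQ\,dG=0. \tag{1}$$
The adjusted least squares (ALS) estimator uses (1) for all $Q$ of degree at most $m$. It fits a general polynomial of degree $m$, which is afterwards replaced by a product of linear factors. Thus it needs moments up to order $2m$. For two lines, the regular best asymptotically normal (RBAN) moment estimator of [14] uses the same order.

A sample moment of order $k$ has standard error of order $\sigma^k/\sqrt n$. When the noise is large, each additional order therefore costs a factor $\sigma^2$ in sample size. We ask which order is really necessary.

Taking $\deg Q\le r$ in (1) gives $\binom{r+d}{d}$ equations for $md+1$ unknowns. These equations are highly structured. For example, a wrong set of hyperplanes that overlaps the true set may satisfy many of them for every $G$. Similar counts are known to fail for sums of powers [1] and for Gaussian mixtures [2]. Theorem 1 shows that here one surplus equation is necessary and sufficient for generic identifiability, with no exceptional pairs $(m,d)$. Theorem 4 converts the order into a sample size.

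### 1.3 Earlier work

*Algebraic methods.* Generalized principal component analysis [18] fits a union of subspaces through its vanishing polynomials. The correction for Gaussian errors was developed for quadrics in [11] and is studied for general hypersurfaces in [16]. González-Sanz, Mordant, Samperio and Sen [8] treat algebraic sets, including unions of lines, with known error covariance. These methods use a moment matrix, so the order of moments is twice the degree of the equations. Lo and Khoo [12] apply the method of moments to a parametric model of noisy curves.

*Secant varieties.* Without noise, the moment tensor of $G$ is a sum of $m$ forms, each depending on one variable fewer. Carlini [6] determined when a generic form has such a decomposition, and the noise-free version of our count appears there. We need uniqueness in the complementary range, with unknown noise. For known noise and $2s<d$, results close to Theorem 3 can be derived from [13, 15]. Our use of tangent spaces to prove uniqueness follows an idea of Terracini and of Chiantini and Ciliberto [7].

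*Large noise.* The link between moments and sample complexity, and its proof by Hermite expansion, are known for finite mixtures [19] and group actions [5]. Balanov, Bendory and Edidin [3, 4] study sample complexity and the efficiency of moment estimators in parametric latent-variable models. Theorem 4 follows this approach, with a nonparametric $G$ and an explicit exponent.

### 1.4 Notation

The space $\mathcal P_k$ of polynomials of degree at most $k$ has dimension $N_k=\binom{k+d}{d}$, and $N_k=0$ for $k<0$. Its elements that vanish on $V$ form the space $I_k(V)$. For hyperplanes, $I_{m+r}(V)=P\,\mathcal P_r$. The leading homogeneous part of $f$ is $f^{\rm top}$, and $\partial_w$ is the derivative along a vector $w$.

Write each flat as a graph over the first $s$ coordinates, and split $G=G_1+\dots+G_m$ with $G_j$ concentrated on $V_j$. A statement about order $k$ holds for *generic* $(V,G)$ if it holds outside the zero set of one nonzero polynomial. The variables of this polynomial are the coefficients of the flats and the moments, up to order $k$, of the first $s$ coordinates under each $G_j$. These moments are assumed finite.

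We call $G$ *nondegenerate* if its support is compact and every polynomial vanishing on the support vanishes on $V$.

The moments up to order $k$ *determine* a parameter if it has the same value in every model with the same moments of $z_i$ up to that order. The competing model need not be generic or nondegenerate. Flats are compared up to renumbering.

### 1.5 Outline

Section 2 contains the identifiability theorems. Section 3 constructs the estimator and describes its accuracy. All proofs are collected in Appendix A.

## 2 Identifiability from moments

### 2.1 Isotropic errors

Put
$$r_*=\min\{r:\ N_r\ge md+2\},\qquad k_*=m+r_*.$$
Since $N_1=d+1$ and $N_m\ge md+m$, we have $2\le r_*\le m$.

**Theorem 1.** *Let $m\ge2$ and $d\ge2$.*

1. *For generic $(V,G)$, the moments up to order $k_*$ determine $V$ and $\sigma^2$.*
2. *Order $k_*-1$ is not enough. If $N_{r_*-1}<md+1$, it fails to determine $V$ for generic $(V,G)$ with nondegenerate $G$. If $N_{r_*-1}=md+1$, it fails on a nonempty open set of coefficients and moments of nondegenerate models.*
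3. *For generic $V$ there is a nondegenerate $G$ for which the moments up to order $2m-1$ do not determine $V$.*

Part 3 shows that genericity of $G$ cannot be omitted. We have $k_*<2m$ unless $m=2$, or $m=3$ and $d\le3$. For fixed $d$, $k_*=m+O(m^{1/d})$. For $d\ge2m-2$, $k_*=m+2$.

**Table 1.** Order of moments

| $m$ | 2 | 3 | 4 | 5 | 6 | 10 | 20 | 100 |
|---|---|---|---|---|---|---|---|---|
| ALS | 4 | 6 | 8 | 10 | 12 | 20 | 40 | 200 |
| $k_*$, lines in $\mathbb R^2$ | 4 | 6 | 7 | 9 | 10 | 16 | 28 | 119 |
| $k_*$, planes in $\mathbb R^3$ | 4 | 6 | 7 | 8 | 9 | 14 | 26 | 111 |

*Remark 1.* The proof of part 1 also excludes competitors with signed measures. For $m=d=2$, it shows that the unconstrained population equations behind the RBAN estimator of [14] generically determine the two lines and the variance.

### 2.2 Other covariance structures

Suppose that the error covariance matrix $\Sigma>0$ is only known to lie in $\Sigma_0+\mathcal K$, where $\mathcal K$ is a linear space of symmetric matrices. Let $q$ be the dimension of
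$$\{(Sa_1,\dots,Sa_m):\ S\in\mathcal K\}$$
for generic normals. Thus $q=0$ for known $\Sigma$, $q=d$ for unknown diagonal $\Sigma$, and $q=\dim\mathcal K$ whenever $m\ge d$.

**Theorem 2.** *Let $0\le r<m$ and let $(V,G)$ be generic.*

1. *If $N_r>md+q$, then the moments up to order $m+r$ determine $V$ and the vectors $\Sigma a_j$. If also $m\ge d$, they determine $\Sigma$.*
2. *If $N_r<md+q$ and $G$ is nondegenerate, then they do not determine the collection $(V,\Sigma a_1,\dots,\Sigma a_m)$.*

For $m\ge5$,
$$N_{m-1}\ge 1+d+\tfrac12d(d+1)+2d(m-3)>md+\tfrac12d(d+1).$$
Hence part 1 applies to every $\mathcal K$. Even a completely unknown $\Sigma$ then requires a lower order than ALS uses with known $\Sigma$.

### 2.3 Flats of lower dimension

Return to isotropic errors. Let $1\le s\le d-2$ and $c=d-s$. Let $\alpha$ be the least degree of a nonzero polynomial vanishing on $m$ generic flats. A method based on the kernel of the moment matrix needs order at least $2\alpha$.

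**Theorem 3.** *Let $r$ be the least integer with $N_r>m(s+1)c+1$. Assume that $(s+1)c<r<\alpha$, which holds for all large $m$. Then, for generic $(V,G)$, the moments up to order*
$$k=\alpha+r+2c-1$$
*determine $V$ and $\sigma^2$. If $G$ is nondegenerate, the moments up to order $\alpha-1$ do not determine $V$.*

For fixed $d$ and $s$ we have $\alpha\asymp m^{1/c}$ and $r\asymp m^{1/d}$. So the minimal order is $\alpha(1+o(1))$ as $m\to\infty$.

For generic lines in dimension $d\ge3$, Hartshorne and Hirschowitz [10] proved that $\dim I_k(V)=\max\{N_k-m(k+1),0\}$. The minimal order for lines is therefore asymptotic to $(d!\,m)^{1/(d-1)}$.

## 3 Estimator

### 3.1 Construction and equivariance

The errors are isotropic in this section. Take $k=k_*$ for hyperplanes. For other flats, take $k$ from Theorem 3 and assume its condition on $r$.

Let $\bar z$ be the sample mean and $u^2=(nd)^{-1}\sum_i|z_i-\bar z|^2$. For trial flats $V'$ and a trial variance $v>0$, put
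$$J_n(V',v)=\max_{0\ne f\in e^{-v\Delta/2}I_k(V')}\ \frac{\big(n^{-1}\sum_i f(z_i)\big)^2}{\int f^2\,dN(\bar z,u^2I)}. \tag{2}$$
The estimator $\hat\theta$ is a measurable minimizer of $J_n$, defined arbitrarily if there is none.

In a basis of the functions $f$, the criterion is $g^\top W^{-1}g$, where $g$ contains their sample means and $W$ is their Gaussian Gram matrix. It is a variant of the continuously updated method of moments [9]. A similarity transformation applied to both the data and $(V',v)$ leaves (2) unchanged, so the set of minimizers is similarity equivariant.

### 3.2 Accuracy

In the hyperplane case, let $\dot P$ and $\dot v$ be the derivatives of $P$ and of the variance in a parameter direction $\dot\theta$. Define
$$b(\dot\theta,Q)=\int\big(\dot PQ-\tfrac12\dot v\,\Delta(PQ)\big)\,dG,\qquad A=\{\dot\theta:\ b(\dot\theta,Q)=0\ \text{ for all }Q\in\mathcal P_{r_*-1}\},$$
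and
$$\mathcal I(\dot\theta)=\max_Q\frac{b(\dot\theta,Q)^2}{\|P^{\rm top}Q\|^2},\qquad \Big\|\sum c_\beta z^\beta\Big\|^2=\sum\beta!\,c_\beta^2 .$$
The maximum is over nonzero homogeneous $Q$ of degree $r_*$. Let $\mathcal N$ be the normal law on $A$ with density proportional to $e^{-\mathcal I/2}$. Generically it is well defined, and $\dim A=md+1-N_{r_*-1}$. It is a point mass in the equality case of Theorem 1, part 2.

**Theorem 4.** *Let $(V,G)$ be fixed, with $G$ compactly supported, and put $\delta_n=\sigma^k/\sqrt n$. In parts 1 and 2 assume that $(V,G)$ is generic.*

1. *For fixed $\sigma$, $\sqrt n(\hat\theta-\theta)$ is asymptotically normal. If $\sigma\to\infty$ and $\delta_n\to0$, then $\hat\theta-\theta=O_P(\delta_n)$.*

2. *Let the flats be hyperplanes, $G$ nondegenerate, $\sigma\to\infty$ and $\delta_n\to0$. Then $(\hat\theta-\theta)/\delta_n\to\mathcal N$ in distribution. There are contiguous models with parameters $\theta_{n,\eta}$, indexed by a Euclidean vector $\eta$ and equal to the true model at $\eta=0$, such that every estimator $\tilde\theta$ satisfies*
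$$\sup_{E\ \rm finite}\ \liminf_n\ \max_{\eta\in E}\ \mathsf E_{n,\eta}\,\ell\Big(\frac{\tilde\theta-\theta_{n,\eta}}{\delta_n}\Big)\ \ge\ \int\ell\,d\mathcal N .$$
*Here $\ell\ge0$ is any bounded continuous loss with convex symmetric sublevel sets. Equality holds for $\hat\theta$.*

3. *Suppose that $(V,G,\sigma^2)$ and $(V',G',\sigma^2+t)$ have the same moments of order less than $l$, where $V'\ne V$, $G'$ and $t$ are fixed and $G'$ is compactly supported. If $\sigma\to\infty$ and $n=O(\sigma^{2l})$, then no estimator of the flats is consistent in both models.*

The competing distributions constructed for Theorems 1 and 3 are compactly supported. So part 3 applies with $l=k_*$ to the nondegenerate models in Theorem 1, part 2, and with $l=\alpha$ to those in Theorem 3. In this sense, the sample size needed for $m$ generic lines in the plane is $\sigma^{2k_*}$, where $2k_*=2m+4\sqrt m+O(1)$. Estimating all the moments used by ALS takes $\sigma^{4m}$ observations.

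*Remark 2.* The results are pointwise in $(V,G)$, and the exceptional polynomial is not given explicitly. Criterion (2) is not convex, and no bound on the cost of its minimization is claimed.

## Appendix A. Proofs

### A.1 The moment variety

Algebraic arguments are carried out over $\mathbb C$. Isotropic errors correspond to $\mathcal K=\mathbb CI$. Put $D_S=\frac12\sum S_{ij}\partial_i\partial_j$. For an affine function $L$ with gradient $a$,
$$e^{D_S}(Lf)=(L+\partial_{Sa})\,e^{D_S}f. \tag{3}$$

Fix $k$. Let $\mathcal L(V)\subset\mathcal P_k^*$ be the annihilator of $I_k(V)$. It is spanned by evaluations at points of $V$. The distribution $G$ defines $\Lambda\in\mathcal L(V)$ by $\Lambda(f)=\int f\,dG$, and the observed moments are given by $\Lambda\circ e^{D_\Sigma}$. A competing model with the same moments gives
$$\Lambda=\Lambda'\circ e^{D_S},\qquad \Lambda'\in\mathcal L(V'),\qquad S=\Sigma'-\Sigma\in\mathcal K. \tag{4}$$

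Let $\mathcal U$ be the Zariski open set of $m$-tuples of distinct flats on which $\dim I_k(V)$ is minimal. On the vector bundle of triples $V\in\mathcal U$, $S\in\mathcal K$, $\Lambda\in\mathcal L(V)$, define
$$\Phi(V,S,\Lambda)=\Lambda\circ e^{D_S}.$$
Let $X$ be the Zariski closure of its image. The variety $X$ is invariant under composition with $e^{D_S}$, $S\in\mathcal K$. It contains $\mathcal L(V')$ even for $V'\notin\mathcal U$, since the flats can be perturbed together with the evaluation points.

A parameter direction is $\dot\theta=(Y_1,\dots,Y_m,\dot S)$, where $Y_j$ is an affine vector field on $V_j$ modulo tangential fields. For $F\in I_k(V)$ define
$$\tau_F(\dot\theta)=Y_jF+D_{\dot S}F\quad\text{on }V_j .$$
If $F_t\in I_k(V_t)$ extends $F$ along the motion, then $Y_jF=-\dot F$ on $V_j$. Hence $\tau_F(\dot\theta)\in\mathcal P_k/I_k(V)$.

Differentiate $\Lambda_t(F_t)=0$. This shows that at $(V,0,\Lambda)$ the differential $d\Phi$ maps the tangent vectors lying over $\dot\theta$ onto the set of functionals $\lambda$ with
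$$\lambda(F)=\Lambda(\tau_F(\dot\theta))\qquad\text{for all }F\in I_k(V). \tag{5}$$

For hyperplanes put $F_j=F/L_j$ and $P_j=P/L_j$. Then
$$\tau_F(\dot\theta)=\ell_jF_j+\partial_{w_j}F_j\quad\text{on }V_j,\qquad w_j=\dot Sa_j, \tag{6}$$
where $\ell_j=Y_jL_j$ is an arbitrary affine function on $V_j$. We factor out the matrices $\dot S$ for which all $w_j=0$. The space of directions then has dimension $p=md+q$. In Theorem 3 it has dimension $p=m(s+1)c+1$.

By (5), the annihilator of the image of $d\Phi$ is
$$\mathcal C=\{F\in I_k(V):\ \Lambda\circ\tau_F=0\}.$$
Its codimension in $I_k(V)$ is at most $p$.

We use generic points in the algebraic sense. Let $\mathbb F\subset\mathbb C$ be a countable algebraically closed field over which $\mathcal K$ is defined. Choose $V$ with coefficients algebraically independent over $\mathbb F$. Choose $\Lambda\in\mathcal L(V)$ with coordinates algebraically independent over $\mathbb F(V)$. If $\mathcal C\neq0$, choose $F\in\mathcal C$ in the same way over $\mathbb F(V,\Lambda)$.

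A constructible property defined over $\mathbb F$ that holds at this $(V,\Lambda)$ holds on a dense Zariski open set. It therefore holds generically in the sense of Section 1.4. Rank conditions and uniqueness in (4) are constructible by Chevalley's theorem.

**Lemma 1.** *Suppose that $\mathcal C\neq0$.*

*(a) Constructible properties of $(V,F)$ defined over $\mathbb F$ are preserved by renumbering the flats.*

*(b) The transcendence degree of $F$ over $\mathbb F(V)$ satisfies*
$$\operatorname{trdeg}F\ \ge\ \dim\mathcal C+\operatorname{rank}\tau_F\ \ge\ \dim I_k(V)-\dim\ker\tau_F. \tag{7}$$
*Thus $F$ lies in no subvariety of $I_k(V)$, defined over $\mathbb F(V)$, of codimension greater than $\dim\ker\tau_F$. If $\tau_F$ is injective, then $\dim\mathcal C=\dim I_k(V)-p$ and $F$ is generic in $I_k(V)$.*

*(c) If (4) holds, then $e^{D_S}F$ vanishes on $V'$.*

*Proof.* (a) Over the open set where $\dim\mathcal C$ is minimal, the triples $(V,\Lambda,F)$ form an irreducible variety. It is invariant under renumbering, which therefore maps generic points to generic points.

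(b) The pair $(\Lambda,F)$ has transcendence degree $\dim\mathcal L(V)+\dim\mathcal C$ over $\mathbb F(V)$. Given $F$, the functional $\Lambda$ satisfies $\operatorname{rank}\tau_F$ independent linear equations. This gives the first inequality, and $\operatorname{codim}\mathcal C\le p$ gives the second. If $\tau_F$ is injective, both must be equalities.

(c) By generic smoothness and the invariance of $X$, the point $\Lambda$ is smooth on $X$, and its tangent space is the image of $d\Phi$. The linear space $\mathcal L(V')\circ e^{D_S}$ lies in $X$ and passes through $\Lambda$. So it lies in the tangent space and is annihilated by $F$. ∎

### A.2 Hyperplanes

In Lemmas 2 and 3 let $k=m+r$, where either $0\le r<m$, or $r=m$ and $\mathcal K=\mathbb CI$. Write $F=PQ$.

**Lemma 2.** *If $\mathcal C\ne0$, then $\tau_F$ is injective. Consequently $\dim\mathcal C=\max\{N_r-p,0\}$.*

*Proof.* First let $r<m$. By Lemma 1(a), if one $L_j$ divided $Q$, then all would. This is impossible because $\deg Q<m$. Likewise no $L_j^{\rm top}$ divides $Q^{\rm top}$. By (6), $\operatorname{rank}\tau_F\ge md$, so (7) gives $\operatorname{trdeg}Q>md$. In particular $r\ge2$.

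Suppose that $Q$ vanishes on some $V_i\cap V_j$, $i\neq j$. Then it vanishes on all these intersections, so $Q=c_jP_j$ on $V_j$ for constants $c_j$. The polynomial $Q-\sum c_jP_j$ vanishes on $V$ and has degree less than $m$, so it is zero. This gives $\operatorname{trdeg}Q\le m$, a contradiction.

Take $\dot\theta\in\ker\tau_F$. Restricting (6) to $V_i\cap V_j$ now gives $a_i\cdot w_j=0$ for $i\ne j$. Thus
$$w_j\in U_j:=\bigcap_{i\ne j}a_i^\perp,\qquad \ell_jQ+\partial_{w_j}Q=0\quad\text{on }V_j .$$
Restriction to $V_j$ does not lower the degree of $Q$. Hence $\ell_j=0$, and $w_j$ lies in
$$E_j(Q)=\{w\in U_j:\ \partial_wQ=0\text{ on }V_j\}.$$
If $m>d$, then $U_j=0$ and we are done.

Let $m\le d$. By Lemma 1(a), the spaces $E_j(Q)$ have a common dimension $e$, and $\dim\ker\tau_F\le me$. Suppose that $e\ge1$.

Choose affine coordinates $x$ with $x_j=L_j$ for $j\le m$. Let $Q_{\le2}$ be the sum of the terms of $Q$ of degree at most two. Divisibility by $x_j$ holds degree by degree, so $E_j(Q)\subset E_j(Q_{\le2})$. Thus $Q$ lies in each of the closed sets
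$$B_j=\{R\in\mathcal P_r:\ \dim E_j(R_{\le2})\ge e\}.$$

Regard $R_{\le2}$ as a symmetric bilinear form on $\mathbb C^{d+1}$, and let $\widehat V_1$ be the $d$-dimensional cone over $V_1$. For a fixed $e$-dimensional $E\subset U_1$, the inclusion $E\subset E_1(R_{\le2})$ says that the form vanishes on $E\times\widehat V_1$. This imposes
$$ed-\binom{\dim(E\cap\widehat V_1)}2\ \ge\ ed-\binom e2$$
independent conditions. The choice of $E$ has $e(d-m+1-e)$ parameters. Therefore $\operatorname{codim}B_1\ge me+\binom e2$. For $e\ge2$ this contradicts Lemma 1(b).

For $e=1$, the set $B_1$ is the image of a vector bundle over $\mathbb P(U_1)$, so it is irreducible. The polynomial $x_2+\sum_{i>m}x_i^2$ lies in $B_1\setminus B_2$. Hence $\operatorname{codim}(B_1\cap B_2)>m$, again a contradiction.

Finally let $r=m$ and $\mathcal K=\mathbb CI$. If some $L_j$ divides $Q$, then $F$ is a scalar multiple of $P^2$. But $D_IP^2=\nabla P\cdot\nabla P$ on $V$, which is not identically zero there. So (7) would give $\operatorname{trdeg}F\ge2$, which is impossible. Thus no $L_j$ divides $Q$, and $\dim\ker\tau_F\le1$.

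A nonzero kernel vector can be scaled to have $\dot S=I$. Since $a_1\cdot a_2\ne0$, formula (6) then forces $Q$ into the proper subspace of polynomials vanishing on $V_1\cap V_2$. Also, the map
$$(\ell_1,t)\mapsto(\ell_1F_1+t\,\partial_{a_1}F_1)|_{V_1}$$
is not injective. This closed condition fails for the element $Q=L_2$ of that subspace, because $\partial_{a_1}F_1/F_1$ then has a pole on $V_1$. So $Q$ lies in a set of codimension at least two, contrary to Lemma 1(b). ∎

**Lemma 3.** *If $N_r>p$, then (4) implies $V'=V$ and $Sa_j=0$ for all $j$.*

*Proof.* By Lemmas 1 and 2, $Q$ is generic in $\mathcal P_r$, $r\ge2$, and $F'=e^{D_S}F$ vanishes on $V'$. We have $\deg(F'-F)\le k-2$, and $F^{\rm top}$ is squarefree. So the hyperplanes of $V'$ correspond to $m$ distinct linear factors of $P^{\rm top}Q^{\rm top}$.

*Step 1. If $F'$ vanishes on a hyperplane $\{L_j=h\}$, then $h=0$ and $Sa_j=0$.*

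On this hyperplane $F=hF_j$, which has degree $k-1$ unless $h=0$. So $h=0$. By (3), the restriction of $\partial_wF_j$ to $V_j$, where $w=Sa_j$, has degree at most $k-4$. We show that this forces $w=0$.

Take coordinates $(x,y)$ with $x=L_j$, and write $Q=Q_0(y)+xQ_1(y)+\cdots$. Work on $V_j$ modulo polynomials of degree at most $k-4$. The $d-1$ derivatives of $P_jQ_0$ with respect to $y$ are independent, since the generic form $Q_0^{\rm top}$ is not constant in any direction.

The derivative of $F_j$ with respect to $x$ is $Q_0\partial_xP_j+P_jQ_1$. The two highest homogeneous parts of $Q_1$ have at least $d$ free coefficients, and they enter this expression injectively. So for generic $Q_1$ it lies outside the span of the other $d-1$ derivatives. This completes Step 1.

*Step 2. Every hyperplane of $V'$ is parallel to some $V_j$.*

For $d\ge3$ this holds because $Q^{\rm top}$ is irreducible.

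Let $d=2$. If $r<m$, at least one line of $V'$ is parallel to some $V_j$, so $Sa_j=0$ by Step 1. If $r=m$, then $S\in\mathbb CI$. In both cases $S$ lies in a finite union of one-dimensional spaces depending only on $V$.

Suppose that a line $H$ of $V'$ corresponds to a factor of $Q^{\rm top}$. Since the factor is simple, the vanishing of the coefficient of degree $k-1$ in $F'|_H$ determines the position of $H$. Write $Q=Q^++R$, where $Q^+$ consists of the two highest homogeneous parts and $R\in\mathcal P_{r-2}$. Given $V$ and $Q^+$, there are only finitely many candidates for $H$.

Let $y$ be a coordinate along $H$. The polynomials $e^{D_S}(Py^i)|_H$, $0\le i\le r-2$, have distinct degrees $m+i$. So for fixed $S$ the equation $F'|_H=0$ imposes at least $r-1$ independent affine conditions on $R$. Since $S$ has one parameter and $R$ is generic, this is impossible for $r\ge3$.

If $r=2$, then $N_2=6>p\ge2m$ forces $m=2$, and $S=tI$. If $t=0$, then $F'=F$, and the claim follows from the irreducibility of $Q$. If $t\ne0$, Step 1 shows that $V'$ consists of the two asymptotes of $Q$. Then $Q=P'+R$, where $P'$ defines $V'$ and $R$ is a constant. The polynomial $F'-PP'$ has degree at most two and is divisible by $P'$. Hence
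$$RP^{\rm top}+\tfrac t2\,\Delta(P^{\rm top}Q^{\rm top})\in\mathbb C\,Q^{\rm top}.$$
But these three quadratic forms are generically independent, as the example $P^{\rm top}=xy$, $Q^{\rm top}=x^2+xy$ shows. This contradiction proves Step 2, and the lemma follows from Step 1. ∎

### A.3 Positive measures

**Lemma 4.** *Let $V\in\mathcal U$ be real, and let $G$ be nondegenerate with functional $\Lambda$. Every real pair $(V',\Lambda')$ near $(V,\Lambda)$ with $\Lambda'\in\mathcal L(V')$ is realized by a compactly supported positive measure $G'$ on $V'$. One can take $G'$ to be the image of $(1+h)G$ under affine maps $V_j\to V_j'$, where the maps and the polynomial $h$ depend smoothly on $(V',\Lambda')$, and $G'=G$ at $(V,\Lambda)$.*

*Proof.* Move $G_j$ by the orthogonal projection onto $V_j'$, and let $h$ range over a fixed complement of $I_k(V)$ in $\mathcal P_k$. The moment functional of $G'$ is an affine function of $h$ with values in $\mathcal L(V')$, a space of the same dimension. At $V'=V$ its linear part is a positive definite Gram matrix. So we can solve smoothly for $h$, and $1+h>0$ on the support when $(V',\Lambda')$ is close enough. ∎

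Call two real sets $V,V'$ of $m$ hyperplanes *transversal* if, on each of the $2m$ hyperplanes, the others cut out $2m-1$ distinct hyperplanes. Put $\Gamma=V\cap V'$, and write $P'=L_1'\cdots L_m'$ for the equation of $V'$.

**Lemma 5.** *Let $k=m+r<2m$, $\mathcal K=\mathbb CI$, and let $V$ be real and generic. There are a transversal $V'$ and nondegenerate distributions on $V$ and on $V'$ with a common functional $\Lambda$. If $N_r=md+1$, they can be chosen so that $d\Phi$ is invertible at $(V,0,\Lambda)$.*

*Proof.* Take any transversal $V'$. Choose finitely many real points of $\Gamma$ whose evaluations span the annihilator $\mathcal L(\Gamma)$ of $I_k(\Gamma)$. Let $\Lambda$ be a convex combination of these evaluations with positive weights.

Suppose that $f\in\mathcal P_k$ is nonnegative on $V$ and $\Lambda(f)=0$. Then $f$ vanishes on $\Gamma$, so on each $V_j$ it is divisible by $P'^2$. Since $k<2m$, it vanishes on $V$. By the supporting hyperplane theorem, $\Lambda$ is interior in $\mathcal L(V)$ to the convex cone generated by evaluations on $V$.

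Subtract from $\Lambda$ a small multiple of the functional of any nondegenerate distribution. The remainder is still in the cone, so $\Lambda$ has a nondegenerate representing distribution on $V$. The same holds on $V'$.

Now let $N_r=md+1$, which implies $m\ge3$. Let $\rho(Q)$ be the rank of $\dot\theta\mapsto\tau_{PQ}(\dot\theta)|_\Gamma$. We shall cover $\mathcal P_r\setminus\{0\}$ by finitely many constructible cones $Z$ such that $\rho\ge\dim Z$ on $Z$.

Given such a covering, the functionals in $\mathcal L(\Gamma)$ for which $\mathcal C$ contains some $PQ$ with $Q\in Z$ form a set of dimension at most
$$(\dim Z-1)+\dim\mathcal L(\Gamma)-\dim Z<\dim\mathcal L(\Gamma).$$
So suitable positive weights give $\mathcal C=0$. Since $N_r=p$, the differential $d\Phi$ is then invertible.

To construct the covering, note that $\ell_jP_jQ$ vanishes on $\Gamma\cap V_j$ exactly when $P'$ divides $\ell_jQ$ on $V_j$. Since $\deg(\ell_jQ)\le m$, the solutions $\ell_j$ form a space of dimension

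- $d$, if $Q|_{V_j}=0$;
- $1$, if $Q|_{V_j}$ is a nonzero scalar multiple of some $P'/L_i'$;
- $0$ otherwise.

Suppose that $a$ indices are of the first kind and $b$ of the second, with $i=a+b\ge1$. Then $\rho\ge md-ad-b$, and these $Q$ form a set of dimension at most $N_{r-i}+b$. The function $i\mapsto N_r-N_{r-i}$ is concave, vanishes at $0$, and equals $md+1$ at $m$. So it exceeds $id$, and
$$N_{r-i}+b\le md-id+b\le md-ad-b.$$

If $a=b=0$, then $\rho\ge md$. It suffices to find one $Q$ with $\rho(Q)=md+1$, because the closed set $\{\rho\le md\}$ then has dimension at most $md$.

Take $Q=1$. The function
$$\frac{\partial_{a_1}P_1}{P_1}=\sum_{j>1}\frac{a_1\cdot a_j}{L_j}$$
has poles on $V_1$. So there are three collinear real points of $V_1$, outside the other hyperplanes, at which it agrees with no affine function. Choose a transversal $V'$ whose first three hyperplanes pass through these points, one through each. Then (6) gives $\rho(1)=md+1$. ∎

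### A.4 Proofs of the theorems

*Proof of Theorems 1 and 2.* The first parts follow from Lemma 3.

Suppose that $r<m$ and $N_r<p$. By Lemma 2, $\mathcal C=0$, so $\Phi$ is a submersion at generic points. By (5), its real fibre has a tangent vector with $\dot\theta\ne0$. Lemma 4 realizes the nearby points of the fibre by positive measures. They have mass one because the moment of order zero is preserved. This proves part 2 of Theorem 2.

For isotropic errors this direction must move the hyperplanes. Otherwise (5) with $F=P$ would give $\Lambda(\Delta P)=0$. That is false generically, since $\Delta P$ is nonzero and has degree less than $m$. This proves the first case of Theorem 1, part 2.

In the equality case apply Lemma 5 with $r=r_*-1$. By the inverse function theorem and Lemma 4, models near $(V,\Lambda)$, with variance near $\sigma^2$, produce all moment vectors of mass one in a neighbourhood of the common one. Hence every model near $(V',\Lambda)$ has a competitor with hyperplanes near $V$.

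Part 3 of Theorem 1 is Lemma 5 with $r=m-1$. ∎

*Proof of Theorem 3.* A generic $c$-dimensional flat meets $V$ in $m$ generic points, so $\binom{\alpha+c}{c}>m$. Counting conditions gives $N_{\alpha-1}\le m\binom{\alpha-1+s}{s}$. Thus $\alpha\asymp m^{1/c}$, whereas $r\asymp m^{1/d}$. So the assumption holds for large $m$.

At order $\alpha-1$, the space $\mathcal L(V')$ is the whole dual space for all $V'$ near $V$. Lemma 4 gives the negative assertion.

For the positive assertion, let $V^{(j)}$ be the union of the flats other than $V_j$. Choose $0\ne A_j\in I_\alpha(V^{(j)})$ defined over $\mathbb F(V^{(j)})$. It does not vanish identically on the generic flat $V_j$.

*Step 1. The map $\tau_F$ is injective.*

Let $\nu_1,\dots,\nu_c$ be affine equations of $V_j$, and let $y$ be a coordinate along $V_j$. For $F_0=A_j\sum_{i=1}^c\nu_iy^{2i-2}$, the map $Y_j\mapsto Y_jF_0|_{V_j}$ is injective, since the terms $(Y_j\nu_i)y^{2i-2}$ involve disjoint sets of powers of $y$. Hence a generic $F_0\in I_{\alpha+2c-1}(V)$ has this property for every $j$.

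Since $N_r>p$, the space of $Q\in\mathcal P_r$ with $F_0Q\in\mathcal C$ is nonzero. As in Lemma 1(a), its generic element vanishes on all the flats or on none. The first case is excluded by $r<\alpha$. So $\tau_{F_0Q}$ is injective on the directions with $\dot S=0$. This is an open condition in $\mathcal C$, so it holds for $F$, and $\dim\ker\tau_F\le1$.

A nonzero kernel vector would give $(Y_1F+D_IF)|_{V_1}=0$ for some $Y_1$. For fixed $Y_1$, this imposes at least $r+1$ conditions on $F\in I_k(V)$, as the polynomials $A_1\nu_1^2y^i$, $0\le i\le r$, show. Here $\nu_1$ is an equation of $V_1$ with $\nabla\nu_1\cdot\nabla\nu_1\ne0$, and $y$ is a coordinate along $V_1$. Since $Y_1$ has $(s+1)c<r$ parameters, $F$ would lie in a set of codimension at least two. This contradicts Lemma 1(b).

Consequently $F$ is generic in $I_k(V)$, the differential $d\Phi$ is injective, and $\dim X=p+\dim\mathcal L(V)$. Since $\dim\mathcal L(V')\le\dim\mathcal L(V)$ for all $V'$, tuples in a proper subvariety produce a subset of $X$ of smaller dimension, invariant under $e^{D_S}$. Hence any $V'$ in (4) is also generic over $\mathbb F$.

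*Step 2. In (4), $S=0$.*

Write $S=tI$, and let $H$ be a flat of $V'$. It has a tangent vector $w$ with $w\cdot w\ne0$. Put $y=w\cdot z$.

Suppose that $e^{D_S}B|_H\ne0$ for some $B\in I_{\alpha+2}(V)$. By (3), the restrictions of $e^{D_S}(y^iB)$ to $H$, $0\le i\le r$, have distinct degrees. So $e^{D_S}F|_H=0$ imposes at least $r+1$ conditions on $F$. Such pairs $(H,t)$ have at most $(s+1)c+1\le r$ parameters. This contradicts Lemma 1(c) and the genericity of $F$. Therefore
$$e^{D_S}I_{\alpha+2}(V)\subset I_{\alpha+2}(V'). \tag{8}$$

Take $0\ne B\in I_\alpha(V)$ and put $B'=e^{D_S}B$. Apply (8) to $B$ and to its products with the coordinate functions. By (3), each $t\,\partial_iB'$ vanishes on $V'$. These polynomials have degree less than $\alpha$ and $V'$ is generic, so they are zero. Since $B'$ is not constant, $t=0$.

*Step 3. In (4), $V'=V$.*

By (8) and equality of dimensions, $I_{\alpha+1}(V)=I_{\alpha+1}(V')$. Each flat $H$ of $V'$ is an irreducible component of the zero set of this space. Indeed, the space contains the products of all affine equations of $H$ with the analogue of $A_j$ for $V'$.

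Suppose that $H\ne V_j$. Multiply $I_{\alpha+1}(V^{(j)})$ by an affine function that vanishes on $V_j$ but not on $H$. By (8), $I_{\alpha+1}(V^{(j)})$ vanishes on $H$. This space contains $I_{\alpha+1}(V)$, so $H$ is also a component of its zero set. Hence the coefficients of $H$ are algebraic over $\mathbb F(V^{(j)})$.

If this held for every $j$, the algebraic independence of the flats would put these coefficients in $\mathbb F$. This contradicts the genericity of $V'$. So $H$ is one of the $V_j$. ∎

*Proof of Theorem 4.* We have shown that generically $d\Phi$ is injective and the fibre of $\Phi$ consists of the renumberings of one point. A dominant generically finite morphism is a finite unramified covering over a dense Zariski open set. We can take this set to be smooth, invariant under $e^{t\Delta/2}$, and disjoint from the functionals produced by tuples outside $\mathcal U$.

Thus, near the true $\Lambda$, the real points of $X$ form a manifold. Every representation of such a point has the same flats and the same variance increment, and these are smooth functions of the point.

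*Part 1.* Put $y_n(f)=n^{-1}\sum_i(e^{-\sigma^2\Delta/2}f)(z_i)$. Then
$$(y_n-\Lambda)(z^\beta)=O_P(\sigma^{|\beta|}/\sqrt n).$$
By duality, minimizing (2) is the same as minimizing $\|y_n-x\|_n^2$ over the functionals $x=\Lambda'\circ e^{(v-\sigma^2)\Delta/2}$ with real $\Lambda'\in\mathcal L(V')$. The norm is given in the Hermite basis by
$$\|\lambda\|_n^2=\sum_{|\beta|\le k}\frac{\big[\lambda\big(e^{(\sigma^2-u^2)\Delta/2}(z-\bar z)^\beta\big)\big]^2}{\beta!\,u^{2|\beta|}}. \tag{9}$$

Both $\bar z$ and $u^2-\sigma^2$ are $O_P(1)$. So the polynomials in (9) are related to the monomials by a unitriangular matrix that is $O_P(1)$ together with its inverse. It follows that $\|y_n-\Lambda\|_n^2=O_P(1/n)$. Uniformly over all $x$ that fit at least as well as $\Lambda$,
$$(x-\Lambda)(z^\beta)=O_P(\sigma^{|\beta|}/\sqrt n). \tag{10}$$

With probability tending to one, all such $x$ lie in a small compact part of the manifold above. So a minimizer $\hat x$ exists, and $\hat\theta-\theta=O_P(\delta_n)$.

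For fixed $\sigma$, the norm (9) converges to a fixed norm. Then $\hat x-\Lambda$ is the projection of $y_n-\Lambda$ onto the tangent space, up to $o_P(n^{-1/2})$. The central limit theorem gives asymptotic normality.

*Part 2, limit law.* Split a functional as $\lambda=(\lambda^-,\lambda^+)$, according to its values on monomials of degree less than $k$ and equal to $k$. Put
$$|\lambda^+|^2=\sum_{|\beta|=k}\frac{\lambda(z^\beta)^2}{\beta!},\qquad \xi_n=\frac{(y_n-\Lambda)^+}{\delta_n}.$$
The coordinates of $\xi_n$ are centred normalized sums of the Hermite polynomials $\mathrm{He}_\beta(z_i/\sigma)$. By Lyapunov's theorem, $\xi_n$ is asymptotically standard normal for this Euclidean norm.

Let $T_0$ be the space of real tangent vectors to $X$ at $\Lambda$ with $\lambda^-=0$, and let $\Pi$ be the orthogonal projection onto it. By Lemma 2 at order $k-1$, the map $x\mapsto x^-$ is a submersion on $X$ at $\Lambda$. So there is a local parametrization $x(\mu,\eta)$, $\eta\in T_0$, with
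$$x(\mu,\eta)^-=\Lambda^-+\mu,\qquad x(\mu,\eta)=\Lambda+\eta+O(|\mu|+|\eta|^2).$$

By (10), $\hat x=x(\hat\mu,\delta_n\hat\eta)$ with $\hat\mu=O_P(\delta_n/\sigma)$ and $\hat\eta=O_P(1)$. Keeping only the terms with $|\beta|=k$ in (9) gives
$$n\|y_n-\hat x\|_n^2\ge|\xi_n-\hat\eta|^2+o_P(1).$$
At the point $x((y_n-\Lambda)^-,\delta_n\Pi\xi_n)$ the other terms vanish, and $n$ times the criterion equals $|\xi_n-\Pi\xi_n|^2+o_P(1)$. Hence $\hat\eta=\Pi\xi_n+o_P(1)$, and
$$(\hat\theta-\theta)/\delta_n=M\Pi\xi_n+o_P(1), \tag{11}$$
where $M$ is the derivative of the parameter along $T_0$.

By (5), $M\lambda=\dot\theta$ means that $\lambda(PQ)=-b(\dot\theta,Q)$ for all $Q\in\mathcal P_{r_*}$. Thus $M$ maps $T_0$ onto $A$, and the least squared norm of a preimage of $\dot\theta$ is $\mathcal I(\dot\theta)$. So the limit law in (11) is $\mathcal N$.

*Part 2, lower bound.* For small $\eta\in T_0$, use Lemma 4 to realize $x(0,\eta)$ by a distribution $G_\eta$ and a variance $\sigma^2+t_\eta$. Write
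$$e^{t_\eta\,\omega\cdot\omega/2}\int e^{\omega\cdot z}\,dG_\eta=\sum_\beta m_\beta(\eta)\frac{\omega^\beta}{\beta!}.$$
On $\mathbb C^d$, this function differs from its value at $\eta=0$ by at most $C|\eta|e^{C|\omega|^2}$. Cauchy's estimate gives
$$|m_\beta(\eta)-m_\beta(0)|\le|\eta|\,C^{1+|\beta|}\sqrt{\beta!}. \tag{12}$$
The difference is zero for $|\beta|<k$, and it equals $\eta(z^\beta)+O(|\eta|^2)$ for $|\beta|=k$.

For large $\sigma$, the density of $z_i/\sigma$ with respect to $\gamma=N(0,I)$ is
$$f_\eta=\sum_\beta\sigma^{-|\beta|}m_\beta(\eta)\,\frac{\mathrm{He}_\beta}{\beta!}.$$
Gaussian hypercontractivity gives $\|\mathrm{He}_\beta\|_{L^4(\gamma)}\le3^{|\beta|/2}\sqrt{\beta!}$. With (12), this yields for each fixed $\eta$
$$\sqrt n\,(f_{\delta_n\eta}-f_0)\to g_\eta:=\sum_{|\beta|=k}\eta(z^\beta)\frac{\mathrm{He}_\beta}{\beta!}\qquad\text{in }L^4(\gamma).$$

Compact support gives $|\log f_0(y)|\le C(1+|y|)/\sigma$. Put $R_n=\sqrt n\,(f_{\delta_n\eta}/f_0-1)$. Under the true model $\mathsf ER_n=0$, and Hölder's inequality gives $\mathsf E|R_n-g_\eta|^3\to0$. Expanding the logarithm, we find that the log-likelihood ratio of the sample is
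$$\sum_i\log\Big(1+\frac{R_n(z_i/\sigma)}{\sqrt n}\Big)=\langle\eta,\xi_n\rangle-\tfrac12|\eta|^2+o_P(1).$$

These models are therefore locally asymptotically normal and contiguous to the true one. Their parameters are $\theta_{n,\eta}=\theta+\delta_nM\eta+o(\delta_n)$. The Hájek–Le Cam theorem [17, Theorem 3.11.5] bounds their local minimax risk from below by $\mathsf E\,\ell(M\xi)$, where $\xi$ is standard normal on $T_0$. This is the stated inequality. By (11) and Le Cam's third lemma, $(\hat\theta-\theta_{n,\eta})/\delta_n\to\mathcal N$ under every $\eta$, which gives equality for $\hat\theta$.

*Part 3.* Let $f$ and $f'$ be the densities of $z_i/\sigma$ with respect to $\gamma$ in the two models. The same expansion gives $\|f'-f\|_{L^4(\gamma)}=O(\sigma^{-l})$, and hence
$$\int\frac{(f'-f)^2}{f}\,d\gamma=O(\sigma^{-2l}).$$
For $n=O(\sigma^{2l})$, the likelihood ratio of the samples has a bounded second moment. So the second sequence of models is contiguous to the first. An estimator that converges to $V$ in the first model also converges to $V$ in the second. ∎
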